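# Stable Prompt Caching via Oldest-Match Retrieval

Claude

*Autonomous unpublished manuscript*

## Abstract

A prompt cache lowers the inference cost of a large language model (LLM) by reusing the response of a stored prompt with a similar embedding. The embedding also decides which prompts get stored, so one mistake can affect every later lookup. We determine how much such mistakes compound along an i.i.d. stream of $n$ prompts. The relation "can be answered by the same response" is arbitrary, and in particular need not be transitive. Mistakes do not compound at all in the miss probability. For false hits, the answer depends on which match is served. Nearest-neighbor retrieval can be almost always wrong after $O(1/\varepsilon)$ prompts, where $\varepsilon$ is the pairwise error of the embedding, even with only two topics. Serving the *oldest* match keeps the excess loss below $2\sqrt{S_n\varepsilon}$, where $S_n$ is the expected size of an ideal cache. This is tight up to a factor of two. Relative to its error on a correctly populated cache, oldest-match retrieval amplifies errors by a worst-case factor of exactly $(2+o(1))\ln n/\ln\ln n$. No retrieval rule improves on this by more than a factor of $2+o(1)$.

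## 1 Introduction

Calls to LLMs are slow and expensive, and many prompts can be answered by a response that has already been generated. A prompt cache compares the embedding of each new prompt with those of the stored prompts. If some similarity exceeds a threshold, it returns the response of the nearest stored prompt. Otherwise it calls the LLM and stores the result.

Zhu, Zhu and Jiao (2024) fine-tune an embedding to predict whether two prompts can share a response. Their theorems bound the prediction error on a random *pair* of prompts, while their simulation runs the cache on a *stream*. Passing from pairs to streams is not automatic. A false hit keeps a prompt out of the cache, its absence lets other prompts in, and those keep out still others. This raises a basic question: *how much do the errors of an embedding compound when it builds its own cache?*

In this paper, we compare the cache with an ideal cache that knows the true relation. We measure the embedding in three ways, none of which involves feedback:

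- The *pairwise error* $\varepsilon$ is the probability of misjudging two independent prompts.
- The *scan error* $\Delta_n$ is the probability of misjudging a new prompt against some entry of the ideal cache.
- The *lookup error* $\delta_n$ is the probability that a first-match search of the ideal cache goes wrong.

The table shows how much the probability of a bad outcome can exceed that of the ideal cache after $n$ prompts.

| Error measure | Miss, any rule | Miss or false hit, oldest match | Miss or false hit, nearest match |
|---|---|---|---|
| pairwise | $\le\sqrt{S_n\varepsilon}$ | $\le2\sqrt{S_n\varepsilon}$ | can be near 1 once $n\gtrsim1/\varepsilon$ |
| scan | $\le\Delta_n$ | $\le3\Delta_n$ | can be near 1 once $n\gtrsim1/\Delta_n$ |
| lookup | $\le\delta_n$ | $\le(2+o(1))\frac{\ln n}{\ln\ln n}\delta_n$, sharp | can be near 1 once $n\gtrsim1/\delta_n$ |

The two retrieval rules store the same prompts and make the same LLM calls. The upper bounds rest on an exact balance identity for the prompts on which the two caches disagree (Section 3). They give a guarantee for cross-entropy fine-tuning that holds for streams of every length (Section 3.4). The lower bounds are all realized by cosine similarities (Section 4).

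### 1.1 Related works

**Prompt caching.** Bang (2023) builds a semantic cache, and Zhu et al. (2023) study caching policies given a perfect similarity oracle. Schroeder et al. (2026) and Wang, Yang and Ma (2026) control false hits by verifying some reuses online. The latter also improve on nearest-neighbor selection by pooling candidates, and prove consistency when the retrieved entries converge to the query. Our cache receives no verification, and its entries stay separated by the threshold. Empirically, offline ranking metrics can mispredict deployed quality (Baral et al., 2026), and retrieval can deteriorate as the pool grows (Sun, Cao and Lam, 2026). Zhang et al. (2026) study adversarial key collisions. The failures we exhibit occur on i.i.d. streams.

**Random greedy algorithms.** The stored prompts form a random greedy maximal independent set, and the oldest match is the assignment rule of Pivot (Ailon, Charikar and Newman, 2008). The closest stability result is that of Censor-Hillel, Haramaty and Karnin (2016): changing one edge changes at most one vertex of this set in expectation. It implies that the average miss rates of the two caches differ by $O(n\varepsilon)$. It charges every misjudged pair, so it gives no bound in terms of $\delta_n$ or $\Delta_n$. Our identity exchanges the roles of two adjacent prompts, an idea also behind the supermartingales of Dalirrooyfard, Makarychev and Mitrović (2024, 2026), which count query paths. Ailon and Liberty (2009) and Pasteris et al. (2017) convert pairwise error into clustering error, offline and with a partition as the ground truth.

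**Compounding errors.** In imitation learning, an error rate measured on the expert's trajectories can grow by a factor linear in the horizon on the learner's own (Ross and Bagnell, 2010). The ideal cache plays the role of the expert here. To our knowledge, the corresponding factor for caches has not been studied.

## 2 Preliminaries

Let $\mathcal Q$ be the countable set of prompts. We make two assumptions throughout.

**Assumption 1 (Stream).** The prompts $q_1,q_2,\dots$ are i.i.d. from a distribution $\nu$ on $\mathcal Q$.

**Assumption 2 (Validity).** There is a symmetric relation $G\subseteq\mathcal Q^2$ such that the stored response of $y$ is valid for $x$ exactly when $(x,y)\in G$.

**Definition 1 (Matches).** Given an embedding $v$ and a threshold $\tau$, two prompts *match* if they belong to
$$H=\{(x,y):\mathrm{sim}(v(x),v(y))>\tau\},$$
where $\mathrm{sim}$ is cosine similarity. The *wrong pairs* are $W=W^+\cup W^-$, where $W^+=H\setminus G$ and $W^-=G\setminus H$.

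The upper bounds use only that $H$ is symmetric and fixed before the stream is drawn.

**Definition 2 (Caches and loss).** Both caches start empty and have unlimited size. The *learned cache* stores a prompt if it matches no entry, which is called a *miss*. Otherwise a *retrieval rule* serves one of the matching entries. The *ideal cache* does the same with $G$ in place of $H$.

We write $\hat m_n$ and $m_n$ for the probabilities that $q_{n+1}$ is a miss in the learned and the ideal cache. The *loss* $\ell_n$ is the probability that, in the learned cache, $q_{n+1}$ is a miss or is served an invalid entry. The *excess loss* is $\ell_n-m_n$.

**Definition 3 (Errors of an embedding).** The *pairwise error* is $\varepsilon=(\nu\otimes\nu)(W)$. Now list the entries of the ideal cache after $n$ prompts in order of insertion.

- The *scan error* $\Delta_n$ is the probability that some entry forms a wrong pair with $q_{n+1}$.
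- The *lookup error* $\delta_n$ is the probability that some entry forms a wrong pair with $q_{n+1}$ and is preceded by no entry valid for $q_{n+1}$.

Equivalently, $\delta_n$ is the probability that the first matching entry differs from the first valid entry, counting "none" as a possible value. Both $\delta_n$ and $\Delta_n$ are nondecreasing in $n$, and $\delta_n\le\Delta_n\le n\varepsilon$.

**Additional notations.** For a relation $F$ and sets $A,B\subseteq\mathcal Q$, put $F(A,B)=(\nu\otimes\nu)(F\cap(A\times B))$. Let $\mathcal F_k$ be generated by $q_1,\dots,q_k$. Let $U_k$ and $\hat U_k$ be the sets of prompts that would miss after $k$ steps in the ideal and the learned cache. Both sets decrease with $k$. Define
$$T(x)=\inf\{k:x\notin U_k\},\qquad t_n(x)=\mathbb E\min\{T(x),n\},\qquad e(x)=\nu\{y:(x,y)\in W\}.$$
The expected size of the ideal cache is $S_n=\sum_{k<n}m_k=\mathbb E_{x\sim\nu}t_n(x)$. Finally, let
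$$\Lambda_n=\mathbb E_{x\sim\nu}\min\{1,t_n(x)e(x)\}.$$
Since $t_n\le n$ and $\min\{1,u\}\le\sqrt u$, the Cauchy–Schwarz inequality gives
$$\Lambda_n\le\min\{n\varepsilon,\sqrt{S_n\varepsilon}\}.\tag{1}$$

## 3 Algorithms and Theoretical Results

We present the algorithm in Section 3.1. We then bound its misses (Section 3.2) and its loss (Section 3.3), and apply the result to fine-tuned embeddings (Section 3.4).

### 3.1 Algorithm for prompt streaming

**Algorithm 1** (Prompt streaming with oldest-match retrieval)

1. **Input:** embedding $v$ and threshold $\tau$. Start with an empty list.
2. **For** $k=1,2,\dots$:
   - Find the entries $y$ with $\mathrm{sim}(v(q_k),v(y))>\tau$.
   - If there are none, call the LLM and append $q_k$ and its response to the list.
   - Otherwise, return the response of the one that was appended first.

Only the last line differs from the streaming algorithm of Zhu, Zhu and Jiao (2024). We write $\ell_n^{\mathrm{old}}$ for the loss of Algorithm 1.

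### 3.2 Stability guarantee for misses

**Theorem 1 (Misses do not compound).** *Run both caches on the same stream. For every $n$,*
$$|\hat m_n-m_n|\le\Pr(q_{n+1}\text{ misses in exactly one cache})\le\min\{\delta_n,\Lambda_n\}.$$

**Remark 1.** The constant 1 is optimal in both bounds (Section 4.1).

#### 3.2.1 Proof of Theorem 1

Classify prompts by the caches in which they would miss:
$$C_k=U_k\cap\hat U_k,\qquad A_k=U_k\setminus\hat U_k,\qquad B_k=\hat U_k\setminus U_k,\qquad D_k=A_k\cup B_k.$$
For a fixed $n$, define
$$s^\pm=\sum_{k<n}\mathbb E\,W^\pm(C_k,C_k),\qquad s=s^++s^-,\qquad f=\sum_{k<n}\mathbb E\,W^+(B_k,C_k).$$

When a prompt of $D_k$ arrives, only one cache stores it, and the disagreement spreads to its neighbors in $C_k$. When one of those neighbors arrives instead, the original disagreement disappears. These two effects cancel exactly in expectation.

**Lemma 1 (Balance identity).** *We have*
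$$\mathbb E\,\nu(D_n)+\sum_{k<n}\mathbb E\big[G(A_k,A_k)+H(B_k,B_k)\big]=s.$$

**Lemma 2.** *We have (i) $s\le\delta_n$, (ii) $s+f\le\Lambda_n$, and (iii) $s^++f\le\Delta_n$.*

The lemmas are proved in Appendices A.1 and A.2.

*Proof of Theorem 1.* Since $q_{n+1}$ is independent of $\mathcal F_n$, the probability in the theorem equals $\mathbb E\nu(D_n)$. This is at least $|\hat m_n-m_n|$, and it is at most $s$ by Lemma 1. Apply Lemma 2(i) and (ii). ∎

### 3.3 Stability guarantee for oldest-match retrieval

**Theorem 2 (Excess loss of Algorithm 1).** *For every $n\ge1$ and every integer $R\ge2$,*
$$\ell_n^{\mathrm{old}}-m_n\le\min\big\{\,2\Lambda_n,\ \ 3\Delta_n,\ \ (1+2R+2\log_Rn)\,\delta_n\big\}.$$
*In particular, the excess loss is at most $2\sqrt{S_n\varepsilon}$. It is also at most*
$$(2+o(1))\frac{\ln n}{\ln\ln n}\,\delta_n,$$
*where the $o(1)$ term depends only on $n$.*

**Remark 2.** The theorem gives stability uniformly in the horizon even when $S_n$ is unbounded. Once a prompt has an oldest match, that match never changes, so $\ell_n^{\mathrm{old}}$ is nonincreasing. Together with (1), this gives
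$$\sup_n\,(\ell_n^{\mathrm{old}}-m_n)\le\inf_k\{m_k-m_\infty+2k\varepsilon\},\qquad m_\infty=\lim_km_k.$$
For every $G$ and $\nu$, the right side tends to zero with $\varepsilon$.

**Remark 3.** The caching efficiency of Zhu, Zhu and Jiao (2024) counts correct hits minus false hits. Prompt $q_{n+1}$ contributes $1-2\ell_n^{\mathrm{old}}+\hat m_n$ to this count in expectation. By Theorems 1 and 2, this is at least the ideal contribution $1-m_n$ minus $5\sqrt{S_n\varepsilon}$.

#### 3.3.1 Proof of Theorem 2

The quantity $f$ counts wrong pairs that a lookup in the ideal cache may never reach. We split it according to how long the disagreement has lasted. Call $(z,y)\in W^+\cap(B_k\times C_k)$ *late at time $k$* if $k+1>R\,T(z)$, and put
$$f_{\mathrm{late}}=\sum_{k<n}\mathbb E\,(\nu\otimes\nu)\{\text{pairs late at time }k\}.$$
A pair that is not late had a comparable chance of causing a lookup error. A disagreement can pass through late pairs at most $\log_Rn$ times, since each passage multiplies the elapsed time by $R$. The next two lemmas make these statements precise. They are proved in Appendices A.3 and A.4.

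**Lemma 3.** $s^++f-f_{\mathrm{late}}\le R\,\delta_n$.

**Lemma 4.** $f_{\mathrm{late}}\le s\log_Rn$.

*Proof of Theorem 2.* The oldest match of $x$ is the entry stored at step $k+1$ exactly when $x,q_{k+1}\in\hat U_k$ and $(x,q_{k+1})\in H$. Since $\hat U_k$ is the disjoint union of $C_k$ and $B_k$,
$$\ell_n^{\mathrm{old}}=\hat m_n+\sum_{k<n}\mathbb E\,W^+(\hat U_k,\hat U_k)=\hat m_n+s^++2f+\sum_{k<n}\mathbb E\,W^+(B_k,B_k).$$
We have $\hat m_n-m_n\le\mathbb E\nu(D_n)$ and $W^+\subseteq H$. Lemma 1 therefore yields
$$\ell_n^{\mathrm{old}}-m_n\le s+s^++2f=s^-+2(s^++f).$$
By Lemma 2, this is at most $2\Lambda_n$, and also at most $\delta_n+2\Delta_n\le3\Delta_n$. By Lemmas 2(i), 3 and 4, it is at most $(1+2R+2\log_Rn)\delta_n$. The final claims follow from (1) and from the choice $R=\lceil\ln n/(\ln\ln n)^2\rceil$ for large $n$. ∎

### 3.4 Guarantee for fine-tuned embeddings

Zhu, Zhu and Jiao (2024) fit predictors $P(x,y)=\sigma(\mathrm{sim}(v_\theta(x),v_\theta(y))/\lambda-c)$, where $\sigma$ is the sigmoid. The set $\{P>1/2\}$ is a match relation with threshold $\tau=\lambda c$.

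**Corollary 1.** *Let $\mathcal P$ be a finite class of such predictors. Suppose that $G=\{P^\star>1/2\}$ for some $P^\star\in\mathcal P$ with $|P^\star-1/2|\ge\gamma$ everywhere. Let $\hat P$ minimize the binary cross-entropy on $N$ independent pairs from $\nu\otimes\nu$ with $\mathrm{Bernoulli}(P^\star)$ labels, and let $H=\{\hat P>1/2\}$. With probability at least $1-\zeta$, simultaneously for all $n$,*
$$\ell_n^{\mathrm{old}}-m_n\le\sqrt{\frac{8S_n\ln(|\mathcal P|/\zeta)}{\gamma^2N}}.$$

*Proof.* We use the standard Hellinger argument for maximum likelihood (see, e.g., Zhang, 2006). Let $\varepsilon_P$ be the pairwise error of $\{P>1/2\}$. On a wrong pair we have $|P-P^\star|\ge\gamma$, so the Hellinger affinity of the two label distributions is at most $\sqrt{1-\gamma^2}\le1-\gamma^2/2$.

Apply Markov's inequality to the square root of the likelihood ratio. It shows that $P$ fits the sample at least as well as $P^\star$ with probability at most $\exp(-N\gamma^2\varepsilon_P/2)$. By a union bound, $\varepsilon_{\hat P}\le2\ln(|\mathcal P|/\zeta)/(\gamma^2N)$ with probability at least $1-\zeta$. Now apply Theorem 2. ∎

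## 4 Hard Instances

We show that the pairwise bounds are tight (Section 4.1), that nearest-neighbor retrieval is unstable (Section 4.2), and that the factor $2\ln n/\ln\ln n$ is attained (Section 4.3).

It suffices to describe reflexive symmetric relations on a finite set $\mathcal Q$. Given such a relation, let $\Gamma$ have zero diagonal, with off-diagonal entries $+1$ on related pairs and $-1$ on the others. For $\tau\in(0,1)$, the matrix
$$(1-\tau)I+\tau\mathbf 1\mathbf 1^\top+\eta\Gamma,\qquad\eta=\frac{1-\tau}{2|\mathcal Q|},\tag{2}$$
has unit diagonal and is positive definite, because $\|\eta\Gamma\|<1-\tau$. It is therefore the Gram matrix of an embedding whose matches are exactly the given relation. This remains true if some symmetric pairs of entries $+1$ are raised to $+2$.

### 4.1 Tightness of the pairwise bounds

A *topic* is a set of prompts that are valid for one another and for no other prompts. Take $K$ topics of mass $p\le1/K$, each made of $M$ equally likely prompts, and one more topic with the remaining mass. Let $H$ agree with $G$, except that a prompt in the first $K$ topics matches only itself.

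Then $\varepsilon\le Kp^2$ and $S_n\le K+1$. Both $\delta_n$ and $\Lambda_n$ are at most $Kp(1-(1-p)^n)$. On the other hand,
$$\hat m_n-m_n=Kp\big[(1-p/M)^n-(1-p)^n\big]\longrightarrow Kp\big(1-(1-p)^n\big)\qquad(M\to\infty).$$
So Theorem 1 is sharp at every horizon. For large $np$ and $K$, the limit is at least $(1-o(1))\sqrt{S_n\varepsilon}$. Misses do not depend on the retrieval rule, so no rule improves the bounds $2\Lambda_n$ and $2\sqrt{S_n\varepsilon}$ by more than a factor of two.

### 4.2 Failure of nearest-neighbor retrieval

Call a retrieval rule *age-blind* if it receives the entries in uniformly random order and sees only the similarities among the entries and the query. Examples are a random match and the nearest match with random tie-breaking.

**Theorem 3 (Linear compounding).**

*(a) Every retrieval rule satisfies $\ell_n-m_n\le\min\{2n\varepsilon,(n+1)\Delta_n\}$.*

*(b) For every $\alpha\in(0,1)$ there is a constant $c_\alpha$ with the following property. For each $\beta\in(0,\alpha/30)$, there is an instance with two equally likely topics, $\varepsilon\le4\beta$ and $\sup_n\Delta_n\le6\beta$, on which every age-blind rule has $\ell_n\ge1-\alpha$ for all $n\ge c_\alpha/\beta$.*

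On this instance $m_n=2^{-n}$ and $t_n\le2$. Theorem 2 therefore gives $\ell_n^{\mathrm{old}}\le2^{-n}+4\varepsilon$ for all $n$.

*Proof.* (a) Theorem 1 and (1) give $\hat m_n\le m_n+n\varepsilon$. A false hit requires a wrong pair between $q_{n+1}$ and an earlier prompt, which has probability at most $n\varepsilon$. This proves the first bound.

The two caches have the same contents unless $q_{k+1}\in D_k$ for some $k<n$. By Theorem 1, this has probability at most $n\Delta_n$. If the contents agree and there is no scan error, every hit of the ideal cache is a valid hit of the learned cache. This proves the second bound.

(b) Let $r=\lceil6/\alpha\rceil$. Each topic has $r$ *ordinary* prompts, numbered $1,\dots,r$, of mass $(1/2-\beta)/r$ each. It also has $r^2$ *rare* prompts of mass $\beta/r^2$ each, divided into $r$ groups of size $r$. Apart from the diagonal, the matches are as follows.

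- Ordinary prompts of the same topic match each other.
- A rare prompt in group $j$ matches every ordinary prompt of the *other* topic except number $j$.

Use the embedding (2). Every wrong pair contains a rare prompt, so $\varepsilon\le4\beta$. A scan error requires that the query or the first prompt of some topic be rare, so $\Delta_n\le6\beta$.

With probability at least $1-8\beta-2r^2e^{-n\beta/r^2}$, an ordinary prompt of each topic arrives before any rare prompt, and every rare prompt arrives by time $n$. The cache then holds one ordinary prompt of each topic. If that prompt has number $j$, the cache also holds rare group $j$ of the other topic. It holds nothing else.

With probability at least $1-2\beta-1/r$, the query is ordinary and not stored. It then matches one valid entry and $r$ invalid ones, all with similarity $\tau+\eta$. Any two entries have similarity $\tau-\eta$. By symmetry, an age-blind rule chooses the valid entry with probability $1/(r+1)$. Hence
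$$1-\ell_n\le10\beta+2/r+2r^2e^{-n\beta/r^2}.$$
This is at most $\alpha$ once $n\beta\ge c_\alpha:=r^2\ln(6r^2/\alpha)$. ∎

**Remark 4.** Ties are not the cause of this failure. If the entries of $\Gamma$ for cross-topic matches are raised to $2$, the nearest match is invalid under any tie-breaking. A majority vote among the matches also fails, by $r$ votes to one.

Corollary 1 has no analogue for nearest-neighbor retrieval, even in three dimensions.

**Proposition 1.** *For every $N$ and $\alpha>0$, there are a distribution $\nu$ and two predictors with embeddings in $\mathbb R^3$ such that the following holds. Either predictor, taken as $P^\star$, satisfies the hypotheses of Corollary 1 with $\gamma=1/5$, $S_n\le2$ and $m_n\to0$. Yet for any learner that selects one of the two, some choice of $P^\star$ makes the expected loss of nearest-neighbor retrieval at least $1/4-\alpha$ for all large $n$.*

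The proof is in Appendix A.5.

### 4.3 Tightness of the compounding factor

**Theorem 4 (Sharp compounding factor).** *There are instances, one for each $n$, such that as $n\to\infty$,*
$$\delta_n\le\Big(\frac12+o(1)\Big)\frac{\ln\ln n}{\ln n},\qquad m_n=o(1),\qquad\ell_n^{\mathrm{old}}=1-o(1).$$
*On these instances every retrieval rule, even one that knows $G$, has $\ell_n\ge1/2-o(1)$.*

Together with Theorem 2, this gives
$$\sup_{\nu,G,H:\ \delta_n>0}\ \frac{\ell_n^{\mathrm{old}}-m_n}{\delta_n}=(2+o(1))\frac{\ln n}{\ln\ln n}.$$

#### 4.3.1 Construction of the instance

For large $n$, let $J$ be the largest integer with $J^9(J\ln^5J)^J\le n$, and put $L=\ln J$. Then $J=(1+o(1))\ln n/\ln\ln n$ and $\ln n\le2JL$. Define the probabilities
$$h_1=J^{-9},\qquad g_j=\frac{h_j}{L^2},\qquad h_{j+1}=\frac{g_j}{JL^3}\qquad(1\le j\le J),$$
so that $n\ge1/h_{J+1}$.

The prompts have types $Y_0,Y_1,\dots,Y_J$ and $X_1,\dots,X_J$, with masses
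$$\nu(Y_0)=(1+1/L)w,\qquad\nu(Y_j)=w,\qquad\nu(X_j)=(1+J^{-2})w\qquad(j\ge1).$$
The normalizing constant satisfies $w=(1-o(1))/(2J)$ and $1/(3J)\le w\le1/(2J)$. Each type consists of $M$ equally likely prompts. Both relations contain the diagonal. Their other pairs are as follows, with independent choices for distinct unordered pairs.

- Each pair of distinct prompts in $Y_0$ belongs to $G$ only.
- Each pair between $X_j$ and $Y_j$ belongs to both $G$ and $H$ with probability $g_j$.
- For $0\le i<j$, each pair between $X_j$ and $Y_i$ belongs to $H$ only with probability $h_j$.

The intended behavior is a chain reaction. In the ideal cache, $X_j$ and $Y_j$ serve each other long before the sparser wrong pairs between $Y_j$ and $X_{j+1}$ can matter. In the learned cache, $Y_0$ cannot serve itself, so $Y_0$ and $X_1$ serve each other falsely. This deprives $Y_1$ of its partner, so $Y_1$ and $X_2$ serve each other falsely, and so on.

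#### 4.3.2 Proof of Theorem 4

In the *limit model*, the types of $q_1,\dots,q_{n+1}$ are i.i.d. with the masses above. Given the types, each pair of positions is related independently according to the three rules. After averaging over $G$ and $H$, our instance can be coupled to agree with this model unless two of the $n+1$ prompts coincide. That has probability at most $(n+1)^2/M$, which we make $o(w)$ by taking $M$ large.

**Lemma 5.** *In the limit model, $m_n=o(1)$, and the probability of a lookup error with $q_{n+1}\notin Y_0$ is $o(w)$.*

**Lemma 6.** *In the limit model, given that $q_{n+1}$ has type $Y_j$, the learned cache contains a valid match for it with probability $o(1)$, uniformly in $0\le j\le J$.*

Both lemmas are proved in Appendix A.6.

*Proof of Theorem 4.* Under oldest-match retrieval, the probability of a valid hit on a query of type $X_j$ from an entry of type $Y_j$ is
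$$\sum_{k<n}\mathbb E\,(G\cap H)(\hat U_k\cap X_j,\ \hat U_k\cap Y_j).$$
This expression is symmetric in the two types. In the limit model, valid hits on $X$-types and on $Y$-types therefore have equal probability, which is $o(1)$ by Lemma 6.

Consider the following four nonnegative functions of $(G,H)$:

- the miss probability $m_n$;
- the probability of a lookup error with $q_{n+1}\notin Y_0$, divided by $w$;
- the probability that $q_{n+1}$ has a $Y$-type and a valid match in the learned cache;
- the probability $1-\ell_n^{\mathrm{old}}$.

Their sum has expectation $o(1)$, so it is $o(1)$ for some realization of $(G,H)$. Fix that realization and embed it by (2). Then $\delta_n\le\nu(Y_0)+o(w)=(1+o(1))/(2J)$. The $Y$-types have total mass at least $1/2$, which gives the claim for arbitrary rules. ∎

## 5 Conclusions

We studied how the errors of an embedding propagate through the cache that it builds. They are never amplified in the miss probability. Relative to the lookup error, they can be amplified linearly in the horizon by nearest-neighbor retrieval, and by $(2+o(1))\ln n/\ln\ln n$ in the worst case by oldest-match retrieval.

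Our results concern i.i.d. streams, symmetric validity and caches without eviction. The instances in Theorem 4 use a dimension that grows with $n$, so the factor may be smaller in fixed dimension. It also remains open whether another retrieval rule can lower the leading constant from 2 toward 1.

## References

- N. Ailon, M. Charikar and A. Newman. Aggregating inconsistent information: ranking and clustering. *Journal of the ACM*, 55(5), 2008.
- N. Ailon and E. Liberty. Correlation clustering revisited: the "true" cost of error minimization problems. *ICALP*, 2009.
- F. Bang. GPTCache: an open-source semantic cache for LLM applications enabling faster answers and cost savings. *NLP-OSS*, 2023.
- A. Baral, R. Ralev, I. S. Zhechev, S. Rajamohan and J. Agarwal. Closing the operational gap in semantic caching. arXiv:2606.19719, 2026.
- K. Censor-Hillel, E. Haramaty and Z. Karnin. Optimal dynamic distributed MIS. *PODC*, 2016.
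- M. Dalirrooyfard, K. Makarychev and S. Mitrović. Pruned Pivot: correlation clustering algorithm for dynamic, parallel, and local computation models. arXiv:2402.15668, 2024.
- M. Dalirrooyfard, K. Makarychev and S. Mitrović. A simple average-case analysis of recursive randomized greedy MIS. arXiv:2604.01462, 2026.
- S. Pasteris, F. Vitale, C. Gentile and M. Herbster. On pairwise clustering with side information. arXiv:1706.06474, 2017.
- S. Ross and J. A. Bagnell. Efficient reductions for imitation learning. *AISTATS*, 2010.
- L. G. Schroeder et al. vCache: verified semantic prompt caching. *ICLR*, 2026.
- Y. Sun, B. Cao and W. Lam. When classic cache policies fail: learning-augmented replacement for semantic retrieval buffers. arXiv:2607.00394, 2026.
- H. Wang, H. Yang and Y. Ma. AstralCache: semantic caching via answer selection and trusted reuse with adaptive learning. arXiv:2612.26411, 2026.
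- T. Zhang. From ε-entropy to KL-entropy: analysis of minimum information complexity density estimation. *Annals of Statistics*, 34(5), 2006.
- Z. Zhang, Z. Liu, Y. Xie, Q. Huang and D. She. From similarity to vulnerability: key collision attack on LLM semantic caching. arXiv:2601.23088, 2026.
- B. Zhu, Y. Sheng, L. Zheng, C. Barrett, M. I. Jordan and J. Jiao. On optimal caching and model multiplexing for large model inference. arXiv:2306.02003, 2023.
- H. Zhu, B. Zhu and J. Jiao. Efficient prompt caching via embedding similarity. arXiv:2402.01173, 2024.

## A Missing Proofs

### A.1 Proof of Lemma 1

Condition on $\mathcal F_k$ and drop the index $k$. Since $U$ and $\hat U$ decrease, a prompt can enter $D$ only from $C$, and it cannot move between $A$ and $B$. The expected masses that enter and leave $D$ in the next step are as follows.

| $q_{k+1}$ lies in | Stored by | Mass entering $D$ | Mass leaving $D$ |
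|---|---|---|---|
| $C$ | both caches | $W(C,C)$ | $G(A,C)+H(B,C)$ |
| $A$ | the ideal cache | $G(C,A)$ | $G(A,A)$ |
| $B$ | the learned cache | $H(C,B)$ | $H(B,B)$ |

In each term, the first argument contains the prompt that moves and the second contains the arrival. Other arrivals change nothing. By symmetry, $G(A,C)=G(C,A)$ and $H(B,C)=H(C,B)$. Therefore
$$\mathbb E[\nu(D_{k+1})-\nu(D_k)\mid\mathcal F_k]=W(C,C)-G(A,A)-H(B,B).$$
Take expectations, sum over $k<n$, and use $D_0=\emptyset$. ∎

### A.2 Proof of Lemma 2

Write $x=q_{n+1}$, which is independent of $\mathcal F_n$.

(i) The $k$-th term of $s$ is the probability that $x,q_{k+1}\in C_k$ and $(x,q_{k+1})\in W$. This event removes $x$ from $C_k$, so the events for different $k$ are disjoint. On each of them, the ideal cache stores $q_{k+1}$ and has no earlier entry valid for $x$. Hence a lookup error occurs.

(ii) Add to the $k$-th event the case in which $x\in C_k$, $q_{k+1}\in B_k$ and $(x,q_{k+1})\in W^+$. This also removes $x$ from $C_k$. The enlarged events are thus disjoint, and their total probability is $s+f$. Given $x$, their total probability is at most 1. It is also at most $\sum_{k<n}\Pr(x\in U_k\mid x)\,e(x)=t_n(x)e(x)$.

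(iii) Define
$$E_k=\{x\in\hat U_k,\ q_{k+1}\in C_k,\ (x,q_{k+1})\in W^+\}.\tag{3}$$
The event $E_k$ removes $x$ from $\hat U_k$, so these events are disjoint. Their total probability over $k<n$ is $s^++f$. On $E_k$ the ideal cache stores $q_{k+1}$, so a scan error occurs. ∎

### A.3 Proof of Lemma 3

Condition on $q_{n+1}=x$ and write $T=T(x)$. Let $V$ be the first step at which the ideal cache stores a prompt $y$ with $(x,y)\in W^+$. We use $T$ and $V$ only up to time $n$.

If $x\in C_k$, then $T\ge k+1$. So, with $E_k$ as in (3), the quantity $s^++f-f_{\mathrm{late}}$ is the average over $x$ of
$$\sum_{k<n}\Pr(E_k,\ k+1\le RT)\le\Pr\big(V\le\min\{RT,n\}\big).$$

Let $\rho_k=\nu\{y\in U_k:(x,y)\in W^+\}$. On the event $V>k$, this is the conditional probability that $V=k+1$. Hence, for every stopping time $\xi\le n$,
$$\Pr(V\le\xi)=\mathbb E\sum_{k<\min\{V,\xi\}}\rho_k.$$
Both $\min\{T,n\}$ and $\min\{RT,n\}$ are stopping times. The sequence $\rho_k$ is nonincreasing on every sample path, and $\min\{V,RT,n\}\le R\min\{V,T,n\}$. It follows that
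$$\Pr\big(V\le\min\{RT,n\}\big)\le R\,\Pr\big(V\le\min\{T,n\}\big).$$
The last event implies a lookup error. Averaging over $x$ completes the proof. ∎

### A.4 Proof of Lemma 4

For $z\in D_k$, let $b(z)\in\{1,\dots,k\}$ be the step at which $z$ entered $D$. If $z\in B_k$, then $b(z)=T(z)$. Put
$$\varphi(j)=\log_R(n/j),\qquad\Phi_k=\sum_{z\in D_k}\nu(z)\,\varphi(b(z)).$$
We repeat the count of Appendix A.1 with these weights. Let
$$\Pi_k=\big(G\cap(A_k\times C_k)\big)\cup\big(H\cap(B_k\times C_k)\big).$$
For $(z,y)\in\Pi_k$, the arrival of $z$ adds $y$ to $D$ with weight $\varphi(k+1)$. The arrival of $y$ removes $z$, which has weight $\varphi(b(z))$. Pairs inside $A_k$ or inside $B_k$ only remove nonnegative weight. Thus, for $k<n$,
$$\mathbb E[\Phi_{k+1}-\Phi_k\mid\mathcal F_k]\le\varphi(k+1)\,W(C_k,C_k)-\sum_{(z,y)\in\Pi_k}\nu(z)\nu(y)\log_R\frac{k+1}{b(z)}.$$
Every logarithm in the sum is nonnegative. Each late pair lies in $\Pi_k$, and its logarithm exceeds 1. Take expectations and sum over $k<n$. Since $\Phi_0=0$, $\Phi_n\ge0$ and $\varphi\le\log_Rn$, we obtain $0\le s\log_Rn-f_{\mathrm{late}}$. ∎

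### A.5 Proof of Proposition 1

Take prompts $a_0,a_1$ of mass $(1-\beta)/2$ each and $b_0,b_1$ of mass $\beta/2$ each. Indices are read modulo 2. For $\theta\in\{0,1\}$, define the unit vectors
$$v_\theta(a_i)=\Big(\tfrac1{\sqrt8},\ \tfrac{(-1)^i}2,\ \sqrt{\tfrac58}\Big),\qquad v_\theta(b_i)=\Big(-\tfrac1{\sqrt8},\ \tfrac{(-1)^{i+\theta}}2,\ \sqrt{\tfrac58}\Big).$$
The similarity is $1/2$ for $(a_0,a_1)$ and $(b_0,b_1)$, is $3/4$ for $(a_i,b_{i+\theta})$, and is $1/4$ for $(a_i,b_{i+\theta+1})$.

Set $\lambda=1/8$ and $c=3$. The threshold is $3/8$, and the margin is $\sigma(1)-1/2>1/5$. Each relation is a four-cycle with loops, so $S_n\le2$ and $m_n\to0$.

With probability at least $1-2N\beta$, the training set contains no $b_i$. On that event its distribution does not depend on $\theta$. So for one value of $\theta$, the learner outputs $\hat\theta\ne\theta$ with probability at least $1/2-N\beta$.

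Suppose this happens and the stream starts with some $a_i$, which has probability $1-\beta$. The only prompt not matching $a_i$ is $b_{i+1+\hat\theta}$, and it is eventually stored. From then on it is the nearest match of $a_{i+1}$, for which it is invalid. The limit inferior of the expected loss is therefore at least $(1/2-N\beta)(1-\beta)^2/2$. This exceeds $1/4-\alpha$ for small $\beta$. ∎

### A.6 Proofs of Lemmas 5 and 6

We work in the limit model with $J$ large. Here $\mathcal F_k$ records the first $k$ types and the relations among those positions.

For the cache under consideration, let $x_j(k)$ be the conditional probability that a fresh prompt has type $X_j$ and would miss after $k$ steps. Define $y_j(k)$ in the same way. Each of these *coordinates* equals the mass of its type times $\prod(1-p)$. The product runs over the stored entries, and $p$ is the probability that this cache's relation joins the entry to the fresh prompt. An entry of a given type is stored at step $k+1$ with conditional probability equal to that type's coordinate.

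We use three consequences. By the *drift* of a process we mean its conditional expected increment.

**(F1)** Types $X_j$ and $Y_i$ that are joined with probability $p$ contribute the same term $-p\,x_j(k)y_i(k)$ to the drifts of both coordinates.

**(F2)** For a stopping time $\xi\le n$, the expected number of entries of a type at time $\xi$ equals the expected sum of its coordinate over $k<\xi$.

**(F3)** Let $Z$ be a sum of distinct coordinates with signs $\pm1$, omitting $y_0$ in the case of the ideal cache. The martingale part of $Z$ reaches absolute value $u$ with probability at most $h_1/u^2$.

To see (F3), note that one step multiplies each coordinate involved by a factor between $1-h_1$ and 1. So each increment of $Z$ has size at most $h_1$, and these sizes sum to at most 1. The martingale part thus has second moment at most $h_1$, and Doob's maximal inequality applies.

*Proof of Lemma 5.* Consider the ideal cache. By (F1), $x_j-y_j$ is a martingale, and it starts at $w/J^2$. Let $\xi$ be the first time that one of these $J$ martingales falls below $w/(2J^2)$, capped at $n$. By (F3),
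$$\Pr(\xi<n)\le Jh_1(2J^2/w)^2\le36J^{-2}=o(w).$$

Before time $\xi$ we have $x_j\ge w/(2J^2)$. Initially $x_j\le2w$, and each entry of type $Y_j$ multiplies $x_j$ by $1-g_j$. So at time $\xi$ there are at most $1+\ln(4J^2)/g_j\le3L/g_j$ such entries. There is at most one entry of type $Y_0$. By (F2),
$$\mathbb E\sum_{k<\xi}y_j(k)\le\frac{3L}{g_j}\quad(j\ge1),\qquad\mathbb E\sum_{k<n}y_0(k)\le1.\tag{4}$$

The coordinates are nonincreasing, and $ng_j\ge g_J/h_{J+1}=JL^3$. Hence (4) gives
$$\mathbb E\sum_{j\ge1}y_j(n)\le\Pr(\xi<n)+3/L^2,\qquad\mathbb E\,y_0(n)\le1/n.$$
Since $\mathbb E\,x_j(n)=\mathbb E\,y_j(n)+w/J^2$, we conclude that $m_n=o(1)$.

A lookup error with $q_{n+1}\notin Y_0$ requires a time $k<n$ at which both $q_{k+1}$ and $q_{n+1}$ would miss, and at which they form a wrong pair of types $X_j,Y_i$ with $i<j$. There are two ways to assign these types. So the probability is at most
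$$\Pr(\xi<n)+2\,\mathbb E\sum_{k<\xi}\sum_{i<j}h_jx_j(k)y_i(k)\le\Pr(\xi<n)+4w\sum_{j=1}^Jh_j\Big(1+\sum_{1\le i<j}\frac{3L}{g_i}\Big),$$
where we used (4). We have $\sum_jh_j\le2h_1$ and $\sum_{1\le i<j}h_j/g_i\le2/(JL^3)$. The bound is therefore at most $36J^{-2}+4w(2h_1+6/L^2)=o(w)$. ∎

*Proof of Lemma 6.* A prompt of type $Y_0$ never has a valid match. Fix $j\ge1$, consider the learned cache, and let $I_i(k)$ be its number of entries of type $X_i$ after $k$ steps. A query of type $Y_j$ has a valid match with conditional probability at most $g_jI_j(n)$, so we must show that few entries of type $X_j$ are stored. Put
$$K_1=\Big\lfloor\frac1{16Lh_{j+1}}\Big\rfloor,\qquad K_2=\Big\lfloor\frac J{Lh_{j+1}}\Big\rfloor.$$
Let $\xi$ be the first time $k$, capped at $n$, at which one of the following conditions fails.

- (a) If $k\le K_1$, then $\sum_{i<j}y_i(k)\ge w/(2L)$.
- (b) If $k\le K_2$, then $\sum_{i>j}h_iI_i(k)\le1/2$.
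- (c) $g_jI_j(k)\le1/2$.

*Condition (a).* Let $Z=\sum_{0\le i<j}y_i-\sum_{1\le i\le j}x_i$, so that $Z(0)\ge w/L-w/J$. By (F1), pairs of types that both appear in $Z$ contribute no drift. The pair $(X_j,Y_j)$ contributes nonnegative drift. The remaining pairs contribute
$$-\Big(\sum_{i<j}y_i\Big)\sum_{i>j}h_ix_i\ge-4wh_{j+1}.$$
The accumulated drift up to time $K_1$ is thus at least $-w/(4L)$. By (F3), the martingale part stays above $-w/(8L)$, except with probability $64L^2h_1/w^2=o(1)$. In that case $Z\ge w/(2L)$ up to time $K_1$, which implies (a).

*Condition (b).* Since $x_i\le2w$, the sum in (b) has expectation at most $4wh_{j+1}K_2\le2/L$ at time $\min\{K_2,n\}$. The sum is nondecreasing, so (b) fails with probability at most $4/L$.

*Condition (c).* For $k<\min\{\xi,K_2\}$, conditions (b) and (c) give
$$y_j(k)=w(1-g_j)^{I_j(k)}\prod_{i>j}(1-h_i)^{I_i(k)}\ge w/4.$$
The drift of $x_j$ is $-x_j\big(h_j\sum_{i<j}y_i+g_jy_j\big)$. Set $\kappa_1=h_jw/(2L)$ and $\kappa_2=g_jw/4$. Induction on $k$ yields
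$$\mathbb E\big[x_j(k)\mathbf 1\{k<\xi\}\big]\le2w(1-\kappa_1)^{\min\{k,K_1\}}(1-\kappa_2)^{\min\{k,K_2\}}.$$
Our parameters satisfy $\kappa_1K_1\ge L^3/100$ and $\kappa_2K_2\ge JL^2/13$. Sum separately over $k<K_1$, over $K_1\le k<K_2$ and over $K_2\le k<n$. By (F2),
$$g_j\,\mathbb EI_j(\xi)\le2wg_j\Big(\frac1{\kappa_1}+\frac{e^{-\kappa_1K_1}}{\kappa_2}+ne^{-\kappa_2K_2}\Big)\le\frac4L+8e^{-L^3/100}+ne^{-JL^2/13}.$$
This is $o(1)$ because $\ln n\le2JL$. By Markov's inequality, (c) fails at time $\xi$ with probability $o(1)$.

Hence $\Pr(\xi<n)=o(1)$. The probability of a valid match is at most $\Pr(\xi<n)+g_j\mathbb EI_j(\xi)=o(1)$, and all the estimates are uniform in $j$. ∎
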